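# The Price of Pooling: Memory Lower Bounds for Deep Adaptive Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Adaptive Design (DAD) chooses each experiment from a sum of encoded design–outcome pairs. We show that at finite precision this architecture can lose almost all of the available information, however it is trained. For large $n$ and horizons $4\le T\le 2^{n/32}$, a probabilistic construction gives a model with $4n$-bit outcomes in which a recurrent policy with $O(n)$ bits of state gains $\Theta(Tn)$ bits. In the same model, a policy that holds its sum exactly in $m$ bits and chooses among $2^b$ designs per step gains only $O(m+Tb+n)$ bits. For $m\ge 7n$ and $b\ge\log_2 n+3$, this is tight up to constants until it reaches order $Tn$. Thus either the sum must be comparable in size to the raw history, or each design must be comparable in size to the recurrent state. The bound extends, with a logarithmic factor, to bounded Lipschitz networks whose designs are slightly noisy. For any fixed number of designs, we also give an explicit model in which $O(\log T)$ bits of memory suffice for near-optimal design, while every deterministic permutation-invariant policy with $o(\sqrt T)$ bits is asymptotically no better than static design.

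## 1 Introduction

An adaptive experiment improves on a fixed one only if the experimenter remembers something useful about earlier outcomes. In Bayesian optimal experimental design (BOED; Lindley, 1956), that memory is traditionally the posterior. Foster et al. (2021) replaced it with a learned summary. Their method, Deep Adaptive Design, encodes each design–outcome pair, adds the encodings, and maps the sum to the next design. They justify this by proving that optimal decisions do not depend on the order of the history. A 16-dimensional sum performs well in their experiments.

Their theorem places no limit on memory, so it leaves a question open. If a design problem has a good policy with a small state, does it also have a good policy with a small *sum*?

Consider an experimenter who first receives a key. Every later outcome includes an encrypted hint. Most hints are noise, but a few name the only instrument worth using. It is enough to keep the key, decrypt each hint and then discard it. A DAD network has trouble with this procedure. Its encoder sees the hint without the key, while its emitter sees the key but receives the hint added to all earlier ones.

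This is not yet a proof. The encoder might compute a useful sketch of the hints. More seriously, the network runs in a closed loop, so it can use spare digits of its designs to instruct its own encoder. With enough spare digits, sum pooling simulates every recurrent policy (Proposition 1).

We determine, up to constants, how much these strategies can achieve in a model of this kind. The information gained is proportional to the size of the sum plus the total number of bits in the designs (Theorem 1). Conventional myopic BOED is nearly optimal in the same model, so the loss is an amortization gap caused by the architecture.

That obstruction is specific to addition, and max pooling avoids it. We then show that when there are few designs, permutation invariance itself can have an exponential cost in memory, whichever architecture enforces it (Theorem 2).

## 2 Background

Information is measured in bits, and $\log$ has base 2.

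### 2.1 Policy-based adaptive design

A model consists of a prior $p(\theta)$ and a likelihood $p(y\mid\theta,\xi)$ for designs $\xi\in\Xi$. A policy $\pi$ maps the history $h_{t-1}=((\xi_1,y_1),\dots,(\xi_{t-1},y_{t-1}))$ to a design $\xi_t$. The outcome $y_t$ is then drawn from $p(y\mid\theta,\xi_t)$. By Theorem 1 of Foster et al. (2021), the total expected information gain (EIG) is the mutual information
$$\mathcal I_T(\pi)=I(\theta;h_T).$$
A *static* policy fixes all its designs in advance. The *myopic* policy maximizes the EIG of the next outcome under the exact current posterior.

### 2.2 Pooled design networks

DAD uses an encoder $E$ and an emitter $F$, with
$$R_t=\sum_{k\le t}E(\xi_k,y_k),\qquad \xi_{t+1}=F(R_t).\tag{1}$$
This is the sum decomposition of Zaheer et al. (2017). It makes the policy *permutation invariant*: reordering any history leaves the next design unchanged.

## 3 Reconsidering the Pooled Representation

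One real number of unlimited precision can store an entire discrete history. We therefore measure representations in bits, and return to real-valued networks in §4.2.

**Definition.** Let $m,b,s$ be positive integers.

- An *$(m,b)$-pooled policy* consists of an abelian group $A$ with $|A|\le2^m$, encoders $E_t$ with values in $A$, and emitters $F_t:A\to\Xi$, each taking at most $2^b$ values. It runs as
$$R_0=0,\qquad \xi_t=F_t(R_{t-1}),\qquad R_t=R_{t-1}+E_t(\xi_t,y_t).$$
- An *$s$-bit recurrent policy* has at most $2^s$ states and a fixed initial state $S_0$. It runs as $\xi_t=F_t(S_{t-1})$ and $S_t=D_t(S_{t-1},\xi_t,y_t)$.

All the maps are arbitrary and may depend on $t$. The first class includes every network (1) with an $m$-bit fixed-point accumulator and $b$-bit designs, whatever its depth, width or weights. Integer sums that do not overflow can be viewed as sums in a product of cyclic groups.

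Any lower bound has to involve $b$, because designs can carry messages.

**Proposition 1.** *Suppose every design has at least $2^s$ copies, meaning distinct designs with the same likelihood. Then every $s$-bit recurrent policy has the same total EIG as some $(s,s)$-pooled policy.*

All proofs are in Appendix A.

Our two hard models share a structure. Let $V$ be an alphabet of size $N=2^n$, and let $U$ be the uniform distribution on $V^2$. The parameter is $\theta=(\kappa,\psi)$, where $\psi:V\to V$ is a uniformly random table independent of $\kappa$. The variable $\kappa$ determines a distribution $P_\kappa$ on $V^2$ and a *live arm* $j$, which is uniform on $\{1,\dots,K\}$. Pulling arm $k$ returns a triple $(w,i,v)$:

- The *hint* $w$ is drawn from $P_\kappa$ with probability $\varepsilon$, in which case we call it *planted*. Otherwise it is drawn from $U$.
- The *address* $i$ is uniform on $V$.
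- The *value* $v$ is $\psi(i)$ if $k=j$, and a fresh uniform symbol otherwise.

There may also be designs that return a fixed function of $\kappa$. We call this an *arm model*, and write $J$ for the number of pulls of the live arm.

**Proposition 2.** *In an arm model, every policy, randomized or not, satisfies*
$$n\,(\mathbb E J-T^2/N)\le\mathcal I_T(\pi)\le n\,\mathbb E J+H(\kappa).$$
*Replacing every value $v$ by a fresh uniform symbol changes $\mathbb EJ$ by at most $T^3/N$.*

Each pull of the live arm is therefore worth about $n$ bits, and that arm has to be found from the hints.

## 4 The Price of Pooling

### 4.1 A tight bound for sum pooling

The *keyed model* has $V=\mathbb Z_N$, $K=n$ and $\Xi=[-1,n]$. Here $\kappa=(a,j)$, where the *key* $a$ is uniform on $\mathbb Z_N^4$ and independent of $j$. A design $\xi\le0$ returns $a$, and a design $\xi>0$ pulls arm $\lceil\xi\rceil$. Every outcome has $4n$ bits.

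The model is specified by a known table $f:\mathbb Z_N^4\times\mathbb Z_N\to\mathbb Z_N$. A planted hint is
$$w=(u,\ f(a,u)+j),\qquad u\text{ uniform on }\mathbb Z_N,$$
and we set $\varepsilon=1/(\delta T)$.

**Theorem 1 (Sum pooling).** *There is an absolute constant $n_0$ such that, whenever $n\ge n_0$, $0<\delta\le1/4$ and $1/\delta\le T\le2^{n/32}$, some table $f$ gives the keyed model the following properties.*

*(i) No policy gains more than $(T+5)n$ bits. A $5n$-bit recurrent policy gains at least $(1-\delta)Tn-2n$. The myopic policy gains at least $(1-\delta)Tn-2n-T\log n$.*

*(ii) Every $(m,b)$-pooled policy, and every random mixture of such policies, satisfies*
$$\mathcal I_T(\pi)\le\frac{17}{\delta}\,(m+Tb)+6n.$$

*(iii) If $m\ge7n$ and $b\ge\log n+3$, the largest total EIG of an $(m,b)$-pooled policy is*
$$\Theta\Big(\min\Big\{\frac{m+Tb}{\delta},\ Tn\Big\}\Big),$$
*with absolute implied constants.*

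For fixed $\delta$ and growing $T$, obtaining a constant fraction of the optimum thus requires $m=\Omega(Tn)$ or $b=\Omega(n)$. The first is the order of memory needed to store every outcome. The second is the order of precision needed to send the whole recurrent state through each design.

The reason for (ii) is that addition is reversible, so a sum cannot forget without help. A step that makes the newest hint legible raises the surprisal of the sum by $\Omega(n)$ bits. Choosing among $2^b$ designs lowers it by at most $b+1$ bits per step on average, and its final expectation is at most $m$. Only $O((m+Tb)/n)$ hints can therefore be legible. A Fourier argument shows that the other hints reveal almost nothing about $j$, even to an emitter that knows the key.

Max pooling can forget. Give the key $4n$ coordinates, encode each hint bit $c$ at step $t$ as $2t+c$, and encode the arm $k$ just pulled as $nt+k$. The coordinatewise maximum then shows the key, the latest hint and the latest arm. These are all that the recurrent policy in (i) uses, so max pooling reproduces it with $6n+1$ coordinates of size $O(nT)$.

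### 4.2 Real-valued networks

A small amount of noise in the designs has the same effect as finite precision.

**Corollary 1.** *In the model of Theorem 1, consider a network (1) with latent space $\mathbb R^d$ under the maximum norm, and let $\Lambda\ge1$. Suppose that $\|E\|\le\Lambda$, that $E$ is $\Lambda$-Lipschitz in $\xi$, and that $F$ is $\Lambda$-Lipschitz. Suppose the design performed and recorded is $F(R_{t-1})+\zeta_t/\Lambda$, clipped to $\Xi$, where the $\zeta_t$ are independent standard normal variables. Then, for an absolute constant $C$,*
$$\mathcal I_T(\pi)\le\frac C\delta\,(d+T)\log(nT\Lambda)+7n.$$

When $\log(nT\Lambda)=o(n)$, with $\delta$ fixed and $T$ growing, a constant fraction of the optimum requires $d=\Omega(Tn/\log(nT\Lambda))$. In that regime the latent dimension has to grow at least linearly with the horizon.

### 4.3 Arbitrary invariant architectures

The max-pooled policy above needs its encoder to know the time. An invariant network can get this from spare digits of the design, but a small design set offers no such digits. In that setting we can rule out every invariant architecture with small memory.

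The *line model* has $\Xi=\{1,\dots,K\}$, with one design per arm. Let $n=12K\lceil\log T\rceil$, and let $V$ be the field with $N=2^n$ elements. Fix disjoint sets $\Sigma_1,\dots,\Sigma_K\subset V$, each of size $\sqrt N$.

The variable $\kappa$ is a line $z=\alpha u+\alpha_0$. Its slope $\alpha$ is uniform on $\bigcup_k\Sigma_k$, and its intercept $\alpha_0$ is independent and uniform on $V$. The live arm is the $j$ with $\alpha\in\Sigma_j$. A planted hint is a uniform point on the line, and $\varepsilon=\sqrt{2/(\delta T)}$.

**Theorem 2 (Invariance).** *Let $K\ge2$, $0<\delta<1$ and $T\ge\max\{512,2/\delta\}$. In the line model:*

*(i) No policy gains more than $(T+2)n$ bits. A $3n$-bit recurrent policy gains at least $(1-\delta)Tn-n$. Every static policy gains at least $Tn/K-1$.*

*(ii) If an $m$-bit recurrent policy is permutation invariant on all histories of length less than $T$, then*
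$$\mathcal I_T(\pi)\le Tn\left(\frac1K+Km\sqrt{\frac2{\delta T}}\right)+3n.$$

For fixed $K$ and $\delta$, an order-dependent policy is nearly optimal with $O(\log T)$ bits. An invariant one needs $\Omega(\sqrt T)$ bits to beat static design by any fixed factor greater than one. Only the output of the policy is assumed to be invariant; its internal state is unrestricted.

The loss of a factor $K$ is asymptotically the largest possible. In any model with $K$ designs and finitely many outcomes, a static policy obtains a fraction $\lfloor T/K\rfloor/T$ of the optimum (Appendix A.6).

## 5 Related Work

Pooled history representations also appear in the design policies of Ivanova et al. (2021) and Blau et al. (2022). In meta-reinforcement learning, Beck et al. (2024) found empirically that order-dependent components can help even though the posterior is invariant.

Lower bounds for sum decompositions are known for approximating prescribed set functions. Wagstaff et al. (2022) show that the latent dimension may need to be as large as the set. Zweig and Bruna (2022) prove an exponential width separation for networks with analytic activations. Neither result bounds the EIG, because a policy may compute any function that performs well and also chooses part of its own input.

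The closest results compare streaming algorithms with order-independent summaries. J. Feldman et al. (2010) show that mergeable summaries can simulate deterministic streaming algorithms for total symmetric functions, and that this fails for promise problems. Li et al. (2014) reduce turnstile algorithms on very long streams to linear sketches. Kallaugher and Price (2020) give exponential separations on short or bounded streams. In these settings the algorithm cannot influence the stream. Proposition 1 shows that such influence can remove a separation entirely. We know of no earlier lower bound for sum pooling that allows this feedback.

Several ingredients have precedents. Using actions as memory goes back at least to Peshkin et al. (1999). The surprisal count is a form of the principle that a reversible memory must export entropy in order to erase (Landauer, 1961; Bennett, 1982). The random table is analogous to the rigid matrices of Valiant (1977). Lines over finite fields are a known hard case for statistical queries (V. Feldman, 2017), which are closely tied to learning from few bits per sample (Steinhardt et al., 2016). Our recurrent policy for lines is a simplified form of random sample consensus (Fischler and Bolles, 1981).

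## 6 Discussion

Foster et al. (2021) showed that permutation invariance costs nothing when memory is unlimited. Our results show that this guarantee cannot be extended to comparisons at equal memory. There are two distinct causes: addition cannot discard old observations, and invariance prevents a policy with few designs from singling out recent ones.

**Limitations and Future Work.** Both models are constructed, and the constants are large. We do not show that DAD is suboptimal on its published benchmarks. The table in Theorem 1 is not explicit, so that theorem separates state sizes and not network sizes. It does not cover exact real arithmetic with noiseless designs, or accumulators that use floating-point rounding to forget. We leave open whether an explicit model attains the same trade-off, and whether $\sqrt T$ in Theorem 2 can be raised to nearly $T$.

**Conclusions.** A design problem can be easy for both myopic BOED and a small recurrent policy, yet force a sum-pooled policy with coarse designs to use as much memory as the raw data, up to a constant factor. No change of training objective or training budget removes this gap.

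## A Proofs

### A.1 Propositions 1 and 2

*Proof of Proposition 1.* Identify the states with elements of $\mathbb Z_{2^s}$, with $S_0=0$. At step $t$, give each state $r$ its own copy $\xi_t(r)$ of $F_t(r)$. Emit $\xi_t(r)$ in state $r$, and put
$$E_t(\xi_t(r),y)=D_t(r,F_t(r),y)-r.$$
By induction $R_t=S_t$, so $(\theta,y_{1:T})$ has the same law under both policies. ∎

*Proof of Proposition 2.* Write $\mathcal I_T=I(\kappa;h_T)+I(\psi;h_T\mid\kappa)$. The first term lies in $[0,H(\kappa)]$.

Given $\kappa$ and $h_T$, the table $\psi$ is uniform among those that agree with the values seen on the live arm. The second term is therefore $n$ times the expected number of distinct addresses seen on that arm. This number is at most $J$, and at least $J$ minus the number of pairs of steps with equal addresses. The expected number of such pairs is at most $T^2/N$.

For the last claim, draw independent uniform pairs $(i_t,v_t)$ for all steps, and define $\psi(i_t)=v_t$ when that entry is first needed. The two processes then agree unless an address repeats. This has probability at most $T^2/N$, and $0\le J\le T$. ∎

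We call the process with fresh values the *idealized* process.

### A.2 A hybrid argument

Let $X_0$ be fixed, and generate $X_t$ from $(X_{t-1},w_t)$ by a Markov kernel. Let $\nu_t$ be the law of $X_t$ when the hints are i.i.d. from $U$, and $\mu_t$ its law when they are i.i.d. from $(1-\varepsilon)U+\varepsilon P$.

Write $\mathbb E_s^P$ and $\Pr_s^P$ for a single step in which $X_{s-1}\sim\nu_{s-1}$ and, independently, $w_s\sim P$. Define $\mathbb E_s^U$ and $\Pr_s^U$ in the same way.

**Lemma 1.** *Let $L_s$ be an event determined by $(X_{s-1},w_s,X_s)$. Suppose that for every $[0,1]$-valued function $g$,*
$$\big|(\mathbb E_s^P-\mathbb E_s^U)\big[g(X_s)\mathbf 1_{L_s^c}\big]\big|\le\rho_s.\tag{2}$$
*Then $\mathrm{TV}(\mu_t,\nu_t)\le\varepsilon\sum_{s\le t}\big(\Pr_s^U(L_s)+2\rho_s\big)$.*

*Proof.* Taking $g=1$ gives $\Pr_s^P(L_s)\le\Pr_s^U(L_s)+\rho_s$. Hence, for every $g$,
$$(\mathbb E_s^P-\mathbb E_s^U)\,g(X_s)\le\rho_s+{\Pr}_s^P(L_s)\le{\Pr}_s^U(L_s)+2\rho_s.$$

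Fix a set $B$. Let $p_s$ be the probability that $X_t\in B$ when the first $s$ hints come from $U$ and the rest come from the mixture. Then $p_0=\mu_t(B)$ and $p_t=\nu_t(B)$. If $g(x)$ is the probability that $X_t\in B$ when the chain is run from $X_s=x$ under the mixture, then
$$p_{s-1}-p_s=\varepsilon\,(\mathbb E_s^P-\mathbb E_s^U)\,g(X_s).$$
Sum over $s$ and maximize over $B$. ∎

### A.3 Sums with feedback

**Lemma 2.** *Let $A$ be an abelian group with $|A|\le2^m$. Let $R_0=0$ and*
$$R_t=R_{t-1}+e_{t,F_t(R_{t-1})}(w_t),$$
*where $e_{t,\xi}:V^2\to A$ and each $F_t$ takes at most $2^b$ values. Suppose that*
$$\big|\mathbb E_P\,\chi(e_{t,\xi}(w))-\mathbb E_U\,\chi(e_{t,\xi}(w))\big|\le\gamma$$
*for every $t$, every $\xi$ in the range of $F_t$, and every character $\chi$ of $A$. Then for all $\beta>0$ and $t\le T$, the two laws of $R_t$ satisfy*
$$\mathrm{TV}(\mu_t,\nu_t)\le\varepsilon\left(\frac{m+T(b+1)}\beta+2T\rho\right),\qquad \rho=\gamma\,(m+4)\,2^{(\beta+b+1)/2}.$$

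*Proof.* **Step 1: large increases in surprisal are rare.** Work with uniform hints. Put $\ell_s(r)=-\log\nu_s(r)$ and $\Delta_s=\ell_s(R_s)-\ell_{s-1}(R_{s-1})$. Telescoping gives
$$\sum_{s\le T}\mathbb E\Delta_s=H(R_T)\le m.$$
Translation is a bijection of $A$. With $\xi$ ranging over the values of $F_s$, it follows that
$$\mathbb E\,2^{-\Delta_s}=\sum_{r:\,\nu_{s-1}(r)>0}\mathbb E_U\,\nu_s\big(r+e_{s,F_s(r)}(w)\big)\le\sum_\xi\mathbb E_U\sum_{r\in A}\nu_s\big(r+e_{s,\xi}(w)\big)\le2^b.$$
The negative part of $\Delta_s$ is at most $\log(1+2^{-\Delta_s})$, so by Jensen's inequality its expectation is at most $b+1$. The positive parts therefore have total expectation at most $m+T(b+1)$.

Define
$$L_s=\big\{\ell_s(R_s)>\lfloor\ell_{s-1}(R_{s-1})\rfloor+\beta+1\big\}.$$
On $L_s$ we have $\Delta_s>\beta$. Markov's inequality gives
$$\sum_{s\le T}{\Pr}_s^U(L_s)\le\frac{m+T(b+1)}\beta.$$

**Step 2: the other transitions barely distinguish $P$ from $U$.** Fix $s$, and define operators on $\ell^2(A)$ by
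$$(M_\xi g)(r)=(\mathbb E_P-\mathbb E_U)\,g\big(r+e_{s,\xi}(w)\big).$$
The characters form an orthogonal eigenbasis, with eigenvalues of modulus at most $\gamma$. Thus $\|M_\xi\|\le\gamma$.

For integers $k\ge0$, let
$$A_k=\{r:\lfloor\ell_{s-1}(r)\rfloor=k\},\qquad A_{k,\xi}=A_k\cap F_s^{-1}(\xi),\qquad B_k=\{r:\ell_s(r)\le k+\beta+1\}.$$
The difference in (2) equals
$$\sum_{k,\xi}\big\langle\nu_{s-1}\mathbf 1_{A_{k,\xi}},\ M_\xi(g\mathbf 1_{B_k})\big\rangle.$$
We have $\|\nu_{s-1}\mathbf 1_{A_{k,\xi}}\|_2^2\le2^{-k}\nu_{s-1}(A_{k,\xi})$ and $\|g\mathbf 1_{B_k}\|_2^2\le|B_k|\le2^{k+\beta+1}$. Apply Cauchy–Schwarz to each inner product, and then to the sum over $\xi$. The absolute value of the difference is at most
$$\gamma\,2^{(\beta+b+1)/2}\sum_{k\ge0}\sqrt{\nu_{s-1}(A_k)}.$$
Since $\nu_{s-1}(A_k)\le\min\{1,2^{m-k}\}$, the last sum is at most $m+4$. So (2) holds with $\rho_s=\rho$, and Lemma 1 completes the proof. ∎

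### A.4 Proof of Theorem 1

Throughout, $T\le N^{1/32}$ and $n$ exceeds a sufficiently large absolute constant.

**Choosing the table.** Given a map $e:\mathbb Z_N^2\to A$, call a key $a$ *bad for $e$* if some arm $j$ and character $\chi$ satisfy
$$\big|\mathbb E_{P_{a,j}}\chi(e(w))-\mathbb E_U\chi(e(w))\big|>N^{-1/4}.$$

**Lemma 3.** *There is a table $f$ such that, for every abelian group $A$ with $|A|\le2^{Tn}$ and every $e:\mathbb Z_N^2\to A$, at most a fraction $1/N$ of the keys are bad for $e$.*

*Proof.* Choose the entries of $f$ independently and uniformly, and fix $A,e,a,j,\chi$. The quantity
$$\mathbb E_{P_{a,j}}\chi(e(w))=\frac1N\sum_u\chi\big(e(u,f(a,u)+j)\big)$$
is an average of $N$ independent variables in the unit disc, and its mean is $\mathbb E_U\chi(e(w))$. Hoeffding's inequality, applied to the real and imaginary parts, bounds the probability of a deviation above $N^{-1/4}$ by $4\exp(-\sqrt N/4)$.

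A given key is therefore bad with probability at most
$$4n\,2^{Tn}\exp(-\sqrt N/4)\le\frac1{2N^4}.$$
These events are independent across keys. The probability that at least $N^3$ of the $N^4$ keys are bad is thus at most $\binom{N^4}{N^3}(2N^4)^{-N^3}\le2^{-N^3}$.

Up to isomorphism there are at most $k$ abelian groups of order $k$. The number of pairs $(A,e)$ is hence at most $2^{Tn(N^2+2)}<2^{N^3}$, and a union bound finishes the proof. ∎

Fix such a table. Call a hint $(u,z)$ *valid* if $z-f(a,u)\in\{1,\dots,n\}$, and say that it *names* this arm. Planted hints name $j$. The probability that any unplanted hint is valid is at most $Tn/N$.

**Part (i).** The upper bound follows from Proposition 2 and $H(\kappa)\le5n$.

The recurrent policy reads and stores the key at step 1. Afterwards it pulls the arm named by the latest valid hint, or arm 1 if there has been none. This needs $4n+\lceil\log n\rceil\le5n$ bits. At step $t\ge2$ it errs with probability at most $(1-\varepsilon)^{t-2}+Tn/N$. Hence
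$$\mathbb EJ\ge T-1-\delta T-T^2n/N,\tag{3}$$
and Proposition 2 gives the claim.

The myopic policy also starts with the key. The key is worth $4n$ bits, whereas an arm is worth at most $2n$, because $u$ and $i$ are independent of $\theta$.

At a later history, let $p_k$ be the posterior probability that $j=k$. Split the one-step EIG of arm $k$ into information about $j$ and information about $\psi$ given $j$. This shows that it lies in $[np_k-nT/N,\ np_k+\log n]$. Some arm has positive EIG, so the key is never requested again. The chosen arm satisfies
$$p_k\ge\max_l p_l-T/N-(\log n)/n.$$
The recurrent policy's guess can be computed from the same history, so its conditional probability of being correct is at most $\max_lp_l$. Thus (3) holds for the myopic policy after subtracting $T^2/N+T(\log n)/n$. Proposition 2 again gives the claim.

**Part (ii).** We prove that every $(m,b)$-pooled policy satisfies
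$$n\,\mathbb EJ\le\frac{17}\delta(m+Tb)+n.\tag{4}$$
This passes to mixtures by averaging, and Proposition 2 then gives (ii). Since $J\le T$, we may assume $m\le Tn$ and $b\le n/16$.

Work in the idealized process and condition on all the pairs $(i_t,v_t)$. For each $\xi>0$ in the range of $F_t$, put
$$e_{t,\xi}(w)=E_t\big(\xi,(w,i_t,v_t)\big).$$
There are at most $T2^b$ such maps, and none depends on $a$. By Lemma 3, with probability at least $1-T2^b/N$ the key is bad for none of them. Condition on such a key.

For $\xi\le0$, the map $e_{t,\xi}(w)=E_t(\xi,a)$ is constant, so it satisfies the character condition trivially. Lemma 2 therefore applies for every $j$, with $P=P_{a,j}$, $\gamma=N^{-1/4}$ and $\beta=n/8$. Here
$$\rho\le\sqrt2\,(Tn+4)\,N^{-5/32}.$$

The law $\nu_{t-1}$ does not depend on $j$. Under it, and on average over $j$, step $t$ pulls the live arm with probability at most $1/n$. Add the total variation bound, the probability of a bad key, and the error from idealization, and sum over $t$. This gives
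$$n\,\mathbb EJ\le T+\frac8\delta\,(m+Tb+T)+\Big[2nT^2\rho+\frac{nT^22^b}N+\frac{nT^3}N\Big].$$
The bracket is $O(n^2N^{-1/16})$, so it is at most $n$. Since $b\ge1$, (4) follows.

**Part (iii).** The upper bound follows from (i), (ii) and $m\ge7n$.

For the lower bound, let $T'=\lfloor T/2\rfloor-1\ge T/5$. We describe two policies whose registers are bit strings added modulo 2. Both store the key at step 1 and inspect hints during the next $T'$ steps.

*Storing.* Write the first
$$r_1=\min\{\lfloor(m-4n)/(2n)\rfloor,\ T'\}$$
hints into separate registers, and write nothing afterwards. Pull the arm named by the first valid stored hint, or arm 1 if there is none. Here $r_1\ge1$ and $r_1\ge\min\{m/n,T\}/14$.

*Erasing.* Use one hint register and one answer register, for a total of at most $7n$ bits including the key. Work in cycles of length $c=1+\lceil2n/(b-1)\rceil\le2+4n/b$.

1. At the first step of a cycle, emit a design that makes the encoder write the hint into the empty hint register.
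2. If this hint is valid, next emit a design that makes the encoder write the named arm into the answer register. From then on, pull that arm using a design whose encoding is zero.
3. Otherwise, spend the rest of the cycle transmitting the hint register through the designs, $b-1$ bits at a time. The encoder adds each block to the register, which clears it.

This uses at most $2^{b-1}+2n+1\le2^b$ distinct designs, and allows $r_2=\lfloor T'/c\rfloor$ hints to be inspected.

Take the policy with the larger count $r=\max\{r_1,r_2\}$. Since $r\ge(r_2+1)/2\ge T'/(2c)$, the two estimates together give
$$r\ge\frac1{120}\min\Big\{T,\ \frac{m+Tb}n\Big\}.$$
With probability at least $\frac12\min\{1,\varepsilon r\}-Tn/N$, one of the $r$ scheduled hints is planted and no unplanted hint is valid. The policy then pulls the live arm at least $T/2$ times. By Proposition 2, for large $n$,
$$\mathcal I_T(\pi)\ge\frac n8\min\{T,\ r/\delta\}\ge\frac1{960}\min\Big\{Tn,\ \frac{m+Tb}\delta\Big\}.\qquad∎$$

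### A.5 Proof of Corollary 1

Let $Q=\lceil2T^3\Lambda^3\rceil$. Round each design up to a multiple $\bar\xi$ of $1/Q$, which preserves its likelihood. Let $\bar R_t$ be the sum of the vectors $E(\bar\xi_k,y_k)$, each rounded coordinatewise to a multiple of $1/Q$. On every history, $\|R_t-\bar R_t\|\le2T\Lambda/Q$.

Let $\bar\pi$ be the noisy policy that uses $\bar R$ in place of $R$. Given the same history, the two Gaussian design distributions have means within $2T\Lambda^2/Q$ and standard deviation $1/\Lambda$. Their total variation distance is at most $2T\Lambda^3/Q$. The two experiments can therefore be coupled to agree with probability at least $1-1/T$, so their values of $\mathbb EJ$ differ by at most 1.

Given $\zeta_{1:T}$, the rounded design of $\bar\pi$ is a function of $\bar R_{t-1}$ with at most $(n+1)Q+1$ values. The entries of $Q\bar R_t$ are integers of absolute value at most $T(\Lambda Q+1)$. So, after rounding its designs, $\bar\pi$ is a mixture of pooled policies with
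$$b=O(\log(nT\Lambda)),\qquad m=O(d\log(T\Lambda)).$$
Apply (4) and Proposition 2. ∎

### A.6 Proof of Theorem 2

Here $N\ge T^{12K}$ and $H(\kappa)\le2n$.

**Part (i).** The upper bound follows from Proposition 2. So does the claim about static policies, for which $\mathbb EJ=T/K$.

The recurrent policy keeps the previous hint and a guess, and pulls the guessed arm. It changes the guess to $k$ whenever the last two hints have different first coordinates and the line through them has slope in $\Sigma_k$.

If either of two such hints is unplanted, their slope is uniform on $V$. Hence, outside an event of probability $T(K+1)/\sqrt N$, consecutive hints always have different first coordinates and only planted pairs trigger an update. The guess is then correct after the first pair of steps $(2s-1,2s)$ at which both hints are planted. The expected waiting time for such a pair is $2/\varepsilon^2=\delta T$. Thus
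$$\mathbb EJ\ge(1-\delta)T-T^2(K+1)/\sqrt N,$$
and Proposition 2 gives the claim.

**Part (ii).** Work in the idealized process.

*Step 1: an invariant state.* Call two histories $h,h'$ of equal length equivalent if $\pi(hh'')=\pi(h'h'')$ for every continuation $h''$, including the empty one, that keeps the total length below $T$. Histories that reach the same recurrent state are equivalent, so each length has at most $2^m$ classes. The class of an extended history is determined by the old class and the new pair. By invariance of $\pi$, permuting a history preserves its class.

Split $h_t$ into $K$ subhistories, one for each design, and let $X_t$ list their lengths and classes. Then $X_t$ determines $\pi(h_t)$. Indeed, we can move each subhistory to the front in turn and replace it by a fixed representative of its class. So $X_t$ is a chain of the kind in Lemma 1, with the fresh pairs $(i_t,v_t)$ absorbed into its kernel. Its law under uniform hints does not depend on $\kappa$.

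*Step 2: few hints are exposed.* Under uniform hints, generate the outcomes from $K$ independent tapes of $T-1$ i.i.d. entries. Each pull reads the next entry on the corresponding tape. Let $w_{k,c}$ be the $c$th hint on tape $k$, and let $C_{k,c}$ be the class of the first $c$ entries of that tape.

The entries are independent, and $C_{k,c}$ is a symmetric function of them. Therefore
$$c\,I(w_{k,c};C_{k,c})=\sum_{l\le c}I(w_{k,l};C_{k,c})\le H(C_{k,c})\le m.$$

Put $\lambda_{k,c}(w,C)=N^2\Pr(w_{k,c}=w\mid C_{k,c}=C)$. Call entry $(k,c)$ *exposed* if $\lambda_{k,c}(w_{k,c},C_{k,c})>T$.

Measured in nats, $I(w_{k,c};C_{k,c})$ is the expectation of $\lambda\ln\lambda-\lambda+1$ under the product of the marginals. This integrand is nonnegative, and it is at least $\lambda(\ln T-1)$ when $\lambda>T$. So entry $(k,c)$ is exposed with probability at most $m\ln2/(c(\ln T-1))$.

Let $L_s$ be the event that step $s$ reads an exposed entry. It is determined by $(X_{s-1},w_s,X_s)$. Each entry is read at most once, so for $T\ge512$,
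$$\sum_{s<T}{\Pr}_s^U(L_s)\le Km\,\frac{(1+\ln T)\ln2}{\ln T-1}\le Km.$$

*Step 3: the other hints reveal little.* For a possible value $x=(c_k,C_k)_{k\le K}$ of $X_s$, define
$$\omega(x)=\prod_k\Pr(C_{k,c_k}=C_k),\qquad q_x(w)={\Pr}_s^U(X_s=x,\ L_s^c\mid w_s=w).$$
There are at most $(T+1)^{K-1}$ count vectors with sum $s$, so $\sum_x\omega(x)\le(T+1)^{K-1}$.

The event $\{X_s=x,\ w_s=w\}\cap L_s^c$ requires $C_{l,c_l}=C_l$ for all $l$. It also requires that, for some $k$, we have $w_{k,c_k}=w$ and $\lambda_{k,c_k}(w,C_k)\le T$. By independence of the tapes, its probability is at most $KT\omega(x)/N^2$. Since $w_s$ is uniform,
$$0\le q_x(w)\le KT\omega(x).$$

If the slope and intercept were both uniform on $V$, the variables $\alpha u+\alpha_0$, for $u\in V$, would be uniform and pairwise independent. The average of $q_x$ over the line would then have mean $\mathbb E_Uq_x$ and variance at most $\|q_x\|_\infty^2/N$. Our prior conditions on an event of probability $K/\sqrt N$. By Cauchy–Schwarz,
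$$\mathbb E_\kappa\big|\mathbb E_{P_\kappa}q_x-\mathbb E_Uq_x\big|\le\|q_x\|_\infty\,N^{-1/4}.$$

Condition (2) holds with $\rho_s(\kappa)=\sum_x|\mathbb E_{P_\kappa}q_x-\mathbb E_Uq_x|$, and
$$\mathbb E_\kappa\,\rho_s(\kappa)\le KT(T+1)^{K-1}N^{-1/4}\le T^{2K-1}T^{-3K}\le T^{-3}.$$
Apply Lemma 1 for each $\kappa$ and average. Every step pulls the live arm with probability at most $1/K+\varepsilon Km+2T^{-2}$. Summing over steps and undoing the idealization gives
$$\mathbb EJ\le T(1/K+\varepsilon Km)+1.$$
Proposition 2 completes the proof. ∎

**The factor $K$ cannot be increased.** In a model with $K$ designs and finitely many outcomes, let $Y_1,Y_2,\dots$ be conditionally i.i.d. blocks, each containing one outcome from every design. Put $G(s)=I(\theta;Y_{1:s})$. Its increments $H(Y_{s+1}\mid Y_{1:s})-H(Y_1\mid\theta)$ are nonincreasing, so $G(s)\ge(s/T)\,G(T)$ for $s\le T$.

Any $T$-step policy can be simulated from $Y_{1:T}$, so it gains at most $G(T)$. The static policy that repeats each design $\lfloor T/K\rfloor$ times therefore obtains at least a fraction $\lfloor T/K\rfloor/T$ of the optimum.
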